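# How Far Ahead Can a Pilot See? Forecasting the Welfare of Better Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policymaker runs a pilot that measures a latent trait $t$ times per person, and wants to know what targeting on $T>t$ measurements would achieve. The error distribution is unknown and only its variance is bounded. I show that an unlimited pilot determines this welfare, up to a vanishing error, if and only if $T=o(t^2)$. For cutoff rules I derive the minimax forecast error with its exact asymptotic constant. It is an explicit function of $T$ and of a horizon, which equals $\pi^2t^2$ for an unlimited pilot and $t\log n$ for a pilot of $n$ units when $\log t\ll\log n\ll t$. The proof gives a version of Kotlarski's lemma with no condition on the zeros of characteristic functions. With error variance $\sigma^2$, the data identify every frequency of the latent distribution up to $\pi(t-1)/\sigma$, and can fail to identify those beyond $\pi t/\sigma$.

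## 1 Introduction

Many targeting rules depend on a trait, such as business skill, that is known only through noisy ratings. Opocher (2026) studies how to divide a budget between ratings and experimental units. In his regret bound, averaging $t$ ratings contributes a term of order $t^{-1/2}$ relative to an oracle that sees the trait. To choose $t$ in practice, he reanalyzes a pilot after deleting some of its ratings.

Deletion can evaluate only designs that are poorer than the pilot. A policymaker about to scale up will also want to evaluate richer ones. The Spearman–Brown formula predicts the reliability of a longer test from a shorter one, but reliability does not determine welfare. Two questions follow.

First, what does a pilot with $t$ measurements reveal about welfare with $T$ measurements, when sample size is no obstacle?
Under the usual assumption that the error's characteristic function never vanishes, it reveals everything. The variance bound in Opocher's model does not imply that assumption. I show that the variance bound supports extrapolation up to a horizon $H=\pi^2t^2$. Well below the horizon, the welfare of every rule is determined up to an exponentially small error. At the horizon, the pilot can miss a gain of constant size.

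Second, how much of this reach survives in a finite sample?
When $\log t\ll\log n\ll t$, the horizon for cutoff rules becomes $H=t\log n$. In both regimes, the minimax error in forecasting their welfare is asymptotic to
$$
\frac{M\kappa\sigma}{2\sqrt H}\;Q\!\left(\sqrt{H/T}\right),\qquad Q(r):=\frac4\pi\sum_{j=1,3,5,\dots}\frac{e^{-j^2r^2/2}}{j^2}. \tag{1}
$$
Here $M$ bounds treatment effects, $\kappa$ is the margin constant, and $\sigma^2$ bounds the error variance. In finite samples, a linear filter of the pilot's empirical welfare curve attains (1).

Section 2 sets up the problem. Section 3 treats unlimited pilots, Section 4 treats finite ones, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Contribution to the Literature

The welfare framework is that of Kitagawa and Tetenov (2018), extended to latent traits by Opocher (2026). His bounds use the same proxy for learning a rule and for applying it. I let the two precisions differ. Liu and Ghassami (2026) study treatment choice under partial identification, through restrictions on the measurement mechanism.

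Identification from repeated measurements goes back to Kotlarski (1967), and Li and Vuong (1998) turned it into an estimator. Evdokimov and White (2012) allow certain zeros of the characteristic functions. Capitao-Miniconi, Gassiat and Lehéricy (2024) restrict the tails of the latent variable instead. Kato, Sasaki and Ura (2021) give inference that is robust to identification failure. I determine how large that failure can be. I know of no earlier sharp bound.

The closest quantitative results concern estimating a latent distribution, which corresponds to $T=\infty$. For binomial measurements, Tian, Kong and Valiant (2017) and Vinayak et al. (2019) obtain the Wasserstein rates $1/t$ and $1/\sqrt{t\log n}$. The preprint *Replication Counts for Estimating a Distribution of Means* determines minimax orders for distributions of subject means and optimizes them under a budget. These orders are therefore familiar. What is new here is the exact constants, under an unknown error law, and the dependence on $T$.

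Jochmans and Weidner (2024) correct a bias of order $1/t$ under smoothness conditions, which I do not impose. Butucea and Tsybakov (2008) obtain sharp deconvolution constants when the error law is known. A logarithmic extrapolation horizon also appears in the unseen species problem (Orlitsky, Suresh and Wu, 2016).

The analytic tools are classical. They are the inequality of Fejér (1916), used as in Boas and Kac (1945), the extremal distribution of Bohman (1960), and the method of Sz.-Nagy (1939) for inequalities of Bohr–Favard type.

## 2 Setting, Definitions, and Assumptions

**Data generating process.** Unit $i$ has covariates $X_i$, a latent trait $A_i\in\mathbb R$, potential outcomes $Y_i(0),Y_i(1)$, and a treatment $D_i\in\{0,1\}$. The observed outcome is $Y_i=Y_i(D_i)$. The measurements are $V_{ij}=A_i+U_{ij}$ for $j\ge1$. Write $\hat A_i(T)$ for the average of the first $T$, and set $\hat A_i(\infty)=A_i$.

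**Rules and welfare.** A rule $G(x,a)\in\{0,1\}$, applied with $T$ measurements, has welfare
$$W_T(G):=\mathbb E\big[Y_i(0)+(Y_i(1)-Y_i(0))\,G(X_i,\hat A_i(T))\big].$$
A *cutoff rule* has the form $\mathbf 1\{a\ge c(x)\}$ with $c(x)\in[-\infty,\infty]$. I write its welfare as $W_T(c)$.

**Pilots.** A pilot consists of $n$ independent draws of $(Y_i,D_i,X_i,V_{i1},\dots,V_{it})$. An *unlimited* pilot, written $n=\infty$, reveals the law of this vector. Two processes $P$ and $\tilde P$ are *$t$-equivalent* if they give it the same law.

**Forecast error and regret.** For a class $\mathcal C$ of cutoffs, define
$$
\mathcal E(n,t,T):=\inf_{\hat W}\sup_P\mathbb E\sup_{c\in\mathcal C}|\hat W(c)-W_T(c)|,
$$
$$
\mathcal R(n,t,T):=\inf_{\hat c}\sup_P\mathbb E\Big[\sup_{c\in\mathcal C}W_T(c)-W_T(\hat c)\Big].
$$
The infima run over possibly randomized functions of the pilot, with $\hat c\in\mathcal C$. All processes satisfy the assumptions below, whose constants are held fixed in limits.

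### 2.1 Main Assumptions

**Assumption 1 (Experiment).** Outcomes lie in $[-M/2,M/2]$. Given $X_i$, treatment is independent of the potential outcomes, the trait and the errors. The propensity score is known and lies in $[k,1-k]$ for some $k\in(0,1/2)$.

**Assumption 2 (Repeated measurements).** Given $X_i$, the errors $U_{ij}$ are i.i.d., centered, and independent of $(A_i,Y_i(0),Y_i(1))$. Their conditional variance $\sigma^2(X_i)$ has mean at most $\sigma^2$.

**Assumption 3 (Margin and policy class).**

1. The density $f_x$ of $A_i$ given $X_i=x$ is at most $\kappa/2$.
2. The class $\mathcal C$ contains the constants and is closed under adding constants. Its rules have finite VC dimension.

Assumption 2 is the model of Example 6 in Opocher (2026), with errors that are also identically distributed and unrelated to outcomes. A bias depending on $X_i$ can be absorbed into the definition of $A_i$. Assumption 3.1 is his margin condition for the scores $a-c(x)$. The rules in his application, which combine thresholds in age, education and community rank, are cutoff rules.

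**Example 1 (Bohman's law).** The density
$$p_B(y)=\frac{4\pi\cos^2(y/2)}{(\pi^2-y^2)^2}$$
has mean zero and variance $\pi^2$. Its characteristic function $\beta$ is the convolution of $\sqrt2\cos(\pi s)\mathbf 1\{|s|\le1/2\}$ with itself. Thus $\beta$ is positive on $(-1,1)$ and zero elsewhere. Rescaled to variance $\sigma^2$, this law satisfies Assumption 2. It turns out to be asymptotically least favorable for unlimited pilots.

## 3 Forecasting Welfare from an Unlimited Pilot

### 3.1 Performance of Arbitrary Rules

Let $\varsigma^2:=\mathbb E[\operatorname{Var}(V_{i1}\mid X_i)]$, which the pilot reveals.

**Theorem 1 (Upper bound for arbitrary rules).** Let $3\le t\le T<\infty$ and $m=\lceil T/t\rceil$. If $P$ and $\tilde P$ are $t$-equivalent, then every rule $G$ satisfies
$$|W_T(G)-\tilde W_T(G)|\le 4M(\kappa\varsigma)^{2/5}\exp\Big(-\frac{\pi^2T}{10\,m^2}\Big).$$

The exponent is of order $t^2/T$. The reason is that the same errors enter the pilot and the richer design. If they hide a frequency from the pilot, their characteristic function must decay at a definite speed. That decay also damps the frequency in an average of $T$ measurements.

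**Theorem 2 (Lower bound for arbitrary rules).** There is a fixed law of covariates, trait and errors, with $\varsigma<\infty$, for which the following holds. For each $t$, there are two $t$-equivalent processes with that law. Under the first, every rule has zero welfare for every $T$. Under the second, if $t\to\infty$ and $\pi^2t^2/T\to r^2<\infty$, then
$$\liminf\ \sup_G W_T(G)\ \ge\ \frac M\pi\,Q(r)>0.$$

Together, the theorems show that the welfare attainable with $T$ measurements is determined up to $o(1)$, uniformly over processes with bounded $\varsigma$, exactly when $T=o(t^2)$. In the second process of Theorem 2, the treatment effect is a deterministic function of the trait. It is nevertheless exactly independent of any $t$ measurements.

### 3.2 Performance of Cutoff Rules

Let $\tau(x,a)$ be the conditional average treatment effect, and put $g_x(a):=\tau(x,a)f_x(a)$. Write $\mathcal Fg(\omega):=\int e^{i\omega a}g(a)\,da$.

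**Theorem 3 (Identified frequencies).** Let $t\ge4$, and let $P$ and $\tilde P$ be $t$-equivalent. For almost every $x$,
$$\mathcal Ff_x(\omega)=\mathcal F\tilde f_x(\omega)\quad\text{and}\quad\mathcal Fg_x(\omega)=\mathcal F\tilde g_x(\omega)\qquad\text{whenever }|\omega|\le\frac{\pi(t-1)}{\sigma(x)}.$$
Consequently, for every cutoff $c$ and every $y\in\mathbb R$,
$$|W_\infty(c)-\tilde W_\infty(c)|\le\frac{M\kappa\sigma}{2(t-1)},\qquad |P(A_i\le y)-\tilde P(A_i\le y)|\le\frac{\kappa\sigma}{4(t-1)}. \tag{2}$$
The first claim fails if $t-1$ is replaced by any number larger than $t$. Both constants in (2) are sharp as $t\to\infty$.

For example, suppose that $\sigma=1$ and the latent density is at most $0.4$. Five measurements then determine the latent distribution function to within $0.05$, whatever the error law. If $A_i$ has an exponential moment under both processes, the transforms are analytic, and the theorem gives point identification.

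**Corollary 1 (Regret relative to the oracle).** Let $t\ge4$, and let $\hat c$ maximize over $\mathcal C$ the midpoint of the identified range of $W_\infty(c)$. Then
$$\sup_{c\in\mathcal C}W_\infty(c)-W_T(\hat c)\le\frac{M\kappa\sigma}{2}\Big(\frac1{t-1}+\frac1{\sqrt T}\Big).$$

The corollary separates two costs of measurement error. Misclassifying people when the rule is applied costs $T^{-1/2}$. Choosing the wrong rule costs only $t^{-1}$. An unlimited experiment with about $\sqrt T$ measurements per person therefore gives the same order of guarantee as one with $T$.

### 3.3 Minimax Forecast Error

**Theorem 4 (Exact constant for unlimited pilots).** Let $H=\pi^2t^2$. Suppose that $t\to\infty$ and $H/T\to r^2\in[0,\infty)$, where $T=\infty$ is allowed. Then, with $n=\infty$,
$$
\mathcal E(n,t,T)=\frac{M\kappa\sigma}{2\sqrt H}\big(Q(r)+o(1)\big),\qquad (1-o(1))\,\mathcal E\le\mathcal R\le2\,\mathcal E. \tag{3}
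$$

The factor $Q$ equals $\pi/2$ at $T=\infty$. It is about $0.77$ at $T=H$, $0.17$ at $T=H/4$, and $0.014$ at $T=H/9$.

## 4 Forecasting Welfare from a Finite Pilot

In this section, the suprema defining $\mathcal E$ and $\mathcal R$ run over processes whose error law does not depend on $X_i$. That law is still unknown. Theorem 4 also holds for this smaller class, because its lower bound uses constant covariates.

**Theorem 5 (Exact constant for finite pilots).** Let $H=t\log n$. Suppose that $n\to\infty$, $\log n/t\to0$, $\log t/\log n\to0$, and $H/T\to r^2\in[0,\infty)$. Then (3) holds.

The forecast is explicit. Let $\hat W_t(c)$ be the inverse-propensity-weighted empirical welfare in the pilot. Let $\hat\phi$ estimate the error's characteristic function from differences between measurements. Set
$$
\hat W_T(c)=\int\hat W_t(c-y)\,\hat K(y)\,dy,\qquad \mathcal F\hat K(\omega)=w\Big(\frac\omega\Omega\Big)\frac{\hat\phi(\omega/T)^T}{\hat\phi(\omega/t)^t}. \tag{4}
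$$
The ratio replaces the pilot's noise by that of the richer design. The taper $w$ is constructed in Lemma A2. The bandwidth $\Omega$ is, roughly, the frequency at which the denominator falls to $n^{-1/2}$.

Theorem 5 gives an exchange rate between the two inputs. For forecasting richer designs, doubling the number of measurements is worth as much as squaring the sample size.

**Remark 1.** This substitution stops when $\log n$ reaches the order of $t$. If $t\to\infty$ and $\liminf\log n/t>0$, then $\mathcal E(n,t,\infty)$ has exact order $1/t$. The lower bound follows from Theorem 4. For the upper bound, discard units until $\log n\sim t/\lambda$, where $\lambda\to\infty$ arbitrarily slowly. Theorem 5 gives $t\mathcal E=O(\sqrt\lambda)$ for every such sequence, so $t\mathcal E$ is bounded.

## 5 Conclusions

A pilot is informative about designs with many more measurements than it contains, and its reach is of order $t\min\{t,\log n\}$ in the regimes studied here. For the five rankers and 1,321 entrepreneurs in Opocher's application, $t\log n\approx36$ and $\pi^2t^2\approx247$. These figures are only indicative, since the constants are asymptotic and peer ranks need not satisfy Assumption 2.

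Two constants remain open. I determine minimax regret only within a factor of two. I also do not determine the constant in the forecast error for finite $n$ when $\log n$ is of order $t$ or larger.

## Appendix: Formal Proofs

### A.1 Notation and Lemmas

Put $L=M\kappa/2$, so that $|g_x|\le L$ and $\|g_x\|_1\le M$. Let $\bar U_T$ be the average of $T$ errors, and let $N$ be standard normal. Define
$$\operatorname{sq}(y)=\operatorname{sign}(\sin y)=\frac4\pi\sum_{j\text{ odd}}\frac{\sin jy}{j},\qquad \operatorname{tri}(y)=\frac4\pi\sum_{j\text{ odd}}\frac{\cos jy}{j^2},$$
with sums over positive $j$. The first series has uniformly bounded partial sums. Also $\operatorname{tri}'=-\operatorname{sq}$ and $\mathbb E\operatorname{tri}(rN)=Q(r)$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|K\|_1\le\|\mathcal FK\|_2+\|(\mathcal FK)'\|_2. \tag{A1}$$

**Lemma A1.** Let $U$ be centered, with variance at most one and characteristic function $\phi$. Put $d=\arccos|\phi|$.

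1. $d(s+u)\le d(s)+d(u)$ and $d(s)\le|s|$.
2. Suppose that $\phi=0$ on $[a,b]$, where $0<a<b$. Then, uniformly over such $\phi$,
$$\log|\phi(s)|\le-\tfrac{\pi^2}{2}(a^{-2}-b^{-2})s^2+O(|s|^3)\quad\text{as }s\to0.$$
In particular, $\pi^2(a^{-2}-b^{-2})\le1$.

*Proof.* Part 1 is the Mandelstam–Tamm argument. The number $d(s)$ is the angle between the complex lines spanned by $1$ and $e^{isU}$ in $L^2$, and such angles satisfy the triangle inequality. Since $|\phi(s)|\ge1-s^2/2$, we get $d(s)\le\limsup_{p\to\infty}p\,d(s/p)\le|s|$.

For part 2, the characteristic function $\psi(s)=\phi(s)\beta(s/b)$ vanishes for $|s|\ge a$. For $0<s<a$, the sum $\sum_{j\in\mathbb Z}\psi(js)e^{-ijy}$ is therefore a nonnegative trigonometric polynomial, with constant term one and degree $p<a/s$. Fejér's inequality bounds the coefficient of $e^{-iy}$ in such a polynomial by $\cos(\pi/(p+2))$ in modulus. Hence
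$$|\phi(s)|\,\beta(s/b)\le\cos\frac{\pi s}{a+2s}.$$
The expansion follows from $\beta(s/b)\ge1-\pi^2s^2/(2b^2)$. Comparing it with $|\phi(s)|\ge1-s^2/2$ gives the last claim. ∎

**Lemma A2.** For each $r>0$, there are a constant $C_r$ and an integrable kernel $\nu_r$ whose transform $w_r$ is Lipschitz and vanishes outside $[-1,1]$. They have the following properties. For any bounded 1-Lipschitz function $\Psi$, put $\Xi=\Psi-\Psi*\nu_r$.

1. $\Xi$ is bounded by $C_r$ and is $C_r$-Lipschitz. Moreover, $|\mathbb E\,\Xi(y+rN)|\le Q(r)$ for all $y$.
2. Let $Z_l$ be a sum of $T_l\to\infty$ i.i.d. centered variables, whose law may depend on $l$. Suppose that $\operatorname{Var}Z_l$ is bounded and that $\limsup_l|\mathbb Ee^{iuZ_l}|\le e^{-r^2u^2/2}$ for every $u$. Then
$$\limsup_l\ \sup_{\Psi,y}|\mathbb E\,\Xi(y-Z_l)|\le Q(r).$$
3. Let $\Psi(y)=\int_y^\infty h$, where $h$ is integrable, $|h|\le1$, and $\mathcal Fh=0$ on $[-1,1]$. Then $\Xi=\Psi$ and $|\Psi|\le\pi/2$.

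*Proof.* The function $\lambda(u)=e^{-r^2u^2/2}/u$ is decreasing on $(0,\infty)$. It is also convex, because
$$\lambda''(u)=e^{-r^2u^2/2}\,(2u^{-3}+r^2u^{-1}+r^4u)>0.$$
Hence $\Pi(u)=2\sum_{j\text{ odd}}\lambda(|u|+j)$ is even, Lipschitz, integrable, and convex on $[0,\infty)$. By Pólya's criterion, $\Pi=\mathcal Fp$ for an integrable $p\ge0$.

Let $\zeta(y)=p(y)\sin y$. Its transform is $(\Pi(u+1)-\Pi(u-1))/(2i)$, which equals $ie^{-r^2u^2/2}/u$ for $|u|\ge1$. Since $\zeta$ has the sign of $\sin y$,
$$\|\zeta\|_1=\int\zeta\operatorname{sq}=\frac4\pi\sum_{j\text{ odd}}\frac{\lambda(j)}j=Q(r).$$

Define $q$ by $\mathcal Fq(u)=e^{r^2u^2/2}\mathcal F\zeta(u)$, and put $w_r(u)=1+iu\,\mathcal Fq(u)$. The function $\mathcal Fq$ is Lipschitz and equals $i/u$ for $|u|\ge1$. So $w_r$ is Lipschitz and vanishes for $|u|\ge1$. By (A1), both $q$ and $\nu_r=\mathcal F^{-1}w_r$ are integrable.

As distributions, $q'=\delta_0-\nu_r$, so $\Xi=\Psi'*q$. Thus $|\Xi|\le\|q\|_1$, and $\Xi$ is $(1+\|\nu_r\|_1)$-Lipschitz. Convolving $\Xi$ with the law of $rN$ gives $\Psi'*\zeta$, which is bounded by $Q(r)$. This proves part 1.

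For part 2, pass to a subsequence along which $Z_l$ converges weakly to some $Z$. The limit is infinitely divisible. By the Lévy–Khinchin formula, its Gaussian component has variance
$$\lim_{u\to\infty}-2u^{-2}\log|\mathbb Ee^{iuZ}|\ge r^2.$$
Hence $Z$ is distributed as $rN$ plus an independent variable, and part 1 gives $|\mathbb E\,\Xi(y-Z)|\le Q(r)$. The claim follows because weak convergence is uniform over functions with a common bound and a common Lipschitz constant.

In part 3, $h*\nu_r=0$. So $\Psi*\nu_r$ is constant, and its limit at $+\infty$ is zero. Letting $r\to0$ in part 1 gives $|\Psi|\le Q(0)=\pi/2$, which is Bohr's inequality. ∎

Now take two $t$-equivalent processes with $t\ge3$, and condition on $X_i=x$. Drop $x$ from the notation, and let $\phi,\tilde\phi$ be the characteristic functions of the errors. Let $\Gamma_i=Y_iD_i/e(X_i)-Y_i(1-D_i)/(1-e(X_i))$, where $e$ is the propensity score. The conditional means of $e^{i\sum s_jV_{ij}}$ and $\Gamma_ie^{i\sum s_jV_{ij}}$ are
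$$\mathcal Ff\Big(\sum_j s_j\Big)\prod_j\phi(s_j)\qquad\text{and}\qquad\mathcal Fg\Big(\sum_j s_j\Big)\prod_j\phi(s_j).$$
For almost every $x$, these agree across the two processes for all $s_1,\dots,s_t$.

The choice $(s,-s,0,\dots,0)$ gives $|\phi|=|\tilde\phi|$, so the two error variances agree. On $S=\{\phi\ne0\}$, define $\chi=\tilde\phi/\phi$. For $s_1,\dots,s_t\in S$ with sum $\omega$,
$$\mathcal Fg(\omega)=\mathcal F\tilde g(\omega)\prod_j\chi(s_j),\qquad\text{and}\qquad\prod_j\chi(s_j)=1\ \text{ if }\omega=0. \tag{A2}$$
The first identity also holds for $f$. The second implies that $\chi(s+u)=\chi(s)\chi(u)$ whenever $s,u,s+u\in S$. Let $S_1=\{s\in S:\chi(s)=1\}$, which is symmetric about zero.

**Lemma A3.** Suppose that the error variance is one. Then $I=(-\pi/2,\pi/2)\subseteq S_1$. Let $b\in S_1$ be positive, and let $j\in\{1,\dots,t-1\}$ satisfy $b<(j+\frac12)\pi$. Then
$$\mathcal Fg=\mathcal F\tilde g\ \text{ and }\ \mathcal Ff=\mathcal F\tilde f\quad\text{on }\ |\omega|\le(t-j)b+j\pi/2,$$
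$$\phi=\tilde\phi\quad\text{on }\ |s|\le(t-1-j)b+j\pi/2.$$

*Proof.* Lemma A1.1 gives $I\subseteq S$. On $I$ we have $\chi'(s)=\chi(s)\chi'(0)$, and $\chi'(0)=0$ because both errors are centered. Hence $I\subseteq S_1$.

For $p\ge j$, the sums of $p$ elements of $S_1$ include the intervals $lb+(p-l)I$ for $l=0,\dots,p-j$. Consecutive intervals overlap, since their radii add up to at least $(j+\frac12)\pi>b$. By symmetry, these sums cover $|\omega|<(p-j)b+j\pi/2$.

With $p=t$, the first identity in (A2) gives the first claim. With $p=t-1$, the second identity shows that each covered point lies either in $S_1$ or outside $S$. In both cases $\phi=\tilde\phi$ there. The endpoints follow by continuity. ∎

Expressing the trait in units of $\sigma(x)$ makes the error variance one and replaces $L$ by $L\sigma(x)$. When $\sigma(x)=0$, both $f$ and $g$ are identified.

### A.2 Upper Bounds for Unlimited Pilots

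**Proof of Theorem 1.** The term $\mathbb EY_i(0)$ is identified. Given $x$, the gain from $G$ is $\int G(x,y)g_T(y)\,dy$, where $\mathcal Fg_T(\omega)=\mathcal Fg(\omega)\phi(\omega/T)^T$. Fix $\omega$ and put $s=\omega/T$.

Suppose first that $s,2s,\dots,ms\in S$. Then $\chi(js)=\chi(s)^j$ for $0\le j\le m$. Write $T$ as a sum of $t$ integers in $[0,m]$. Applying (A2) gives $\mathcal Fg(\omega)=\mathcal F\tilde g(\omega)\chi(s)^T$, and therefore $\mathcal Fg_T(\omega)=\mathcal F\tilde g_T(\omega)$.

Otherwise $d(js)=\pi/2$ for some $j\le m$, and subadditivity gives $d(s)\ge\pi/(2m)$. Then
$$|\phi(s)|^T=|\tilde\phi(s)|^T\le\delta:=\exp(-\pi^2T/(8m^2)).$$

Since $\|g\|_2^2\le M^2\kappa/2$, the two cases yield $\|g_T-\tilde g_T\|_2\le\delta M\sqrt{2\kappa}$. Split the integral at distance $R$ from $\mathbb E[V_{i1}\mid X_i=x]$. Inside, use Cauchy–Schwarz. Outside, use Chebyshev's inequality: $|g_T|$ is at most $M$ times the density of $\hat A_i(T)$, whose conditional variance is at most that of $V_{i1}$. Averaging over $x$ gives
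$$|W_T(G)-\tilde W_T(G)|\le2M\delta\sqrt{\kappa R}+2M\varsigma^2/R^2.$$
Take $R=(\varsigma^2/(\delta\sqrt\kappa))^{2/5}$. ∎

**Proof of Theorem 3.** Normalize $\sigma(x)=1$, and let $a=\sup(S_1\cap(0,\pi))\in[\pi/2,\pi]$. Apply Lemma A3 with $j=1$ and $b\to a$. The transforms agree up to $(t-1)a+\pi/2$, and $\phi=\tilde\phi$ up to $b^*=(t-2)a+\pi/2$.

If $(t-1)a+\pi/2\ge(t-1)\pi$, the first claim holds. Otherwise put $u=t-3/2\ge5/2$. Then $\pi/a>1+1/(2u)$ and $b^*\ge ua$, so
$$\pi^2\big(a^{-2}-(b^*)^{-2}\big)>(1+u^{-1})(1-u^{-2})>1.$$
By Lemma A1.2, $\phi(b)\ne0$ for some $b\in(a,b^*)$. This $b$ lies in $S_1$. By the definition of $a$, it satisfies $\pi\le b<(t-3/2)\pi$.

Choose $j\in\{1,\dots,t-2\}$ with $(j-\frac12)\pi\le b<(j+\frac12)\pi$. By Lemma A3, the transforms agree up to $(t-j)b$. If $j=1$, this is at least $(t-1)\pi$. If $j\ge2$, the same is true because
$$(t-j)(j-\tfrac12)\ge(t-j)+2(j-\tfrac32)\ge t-1.$$

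Return to the original units and put $\Omega=\pi(t-1)/\sigma(x)$. Rescaling Lemma A2.3 gives
$$\Big|\int_y^\infty(g-\tilde g)\Big|\le2L\cdot\frac{\pi}{2\Omega}=\frac{L\sigma(x)}{t-1}.$$
The same argument applies to $f-\tilde f$, which is bounded by $\kappa/2$. Averaging over $x$ gives (2), because $\mathbb E\sigma(X_i)\le\sigma$. Sharpness is proved in Section A.3. ∎

**Proof of Corollary 1.** By (2), the midpoint is uniformly within $L\sigma/(2(t-1))$ of $W_\infty$. Its maximizer loses at most twice that amount. Finally,
$$|W_T(c)-W_\infty(c)|\le L\,\mathbb E|\bar U_T|\le L\sigma/\sqrt T. \tag{A3}$$
∎

**Proof of the upper bounds in Theorem 4.** Maximizing a forecast loses at most twice its uniform error, so $\mathcal R\le2\mathcal E$ for every $n$.

Forecast $W_T(c)$ by the midpoint of its identified range. Consider any sequence of equivalent conditional structures with unit error variance and $|g|,|\tilde g|\le L'$, where $L'$ may vary. Let $\Delta(y)$ be the difference between their gains at cutoff $y$ with $T$ measurements. It suffices to show that
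$$\limsup\ \frac t{L'}\sup_y|\Delta(y)|\le\frac{2Q(r)}\pi. \tag{A4}$$
Indeed, the bound is then uniform over structures, and we can take $L'=L\sigma(x)$ and average over $x$.

*Step 1: Use one error law.* The characteristic functions of the two error averages agree on $|\omega|\le\pi T/2$. Adding an independent Bohman variable with standard deviation $2/T$ therefore makes their laws equal. Put $\Psi_0(y)=\int_y^\infty(g-\tilde g)$. Since $y\mapsto\int_y^\infty\tilde g$ is $L'$-Lipschitz,
$$|\Delta(y)|\le|\mathbb E\Psi_0(y-\bar U_T)|+4L'/T.$$
The last term is $O(L'/t^2)$.

*Step 2: Locate the zeros of $\phi$.* We may assume $g\ne\tilde g$. Let $[-\Omega,\Omega]$ be the largest interval around zero on which $\mathcal Fg=\mathcal F\tilde g$. By Theorem 3, we can pass to a subsequence with $\Omega/t\to a\in[\pi,\infty]$. Lemma A2.3 gives $|\Psi_0|\le\pi L'/\Omega$, which proves (A4) if $a=\infty$ or $r=0$.

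Assume that $a<\infty$ and $r>0$. Fix $a'>a$ and an integer $J>a'/\pi$. Lemma A3 with $j=t-1$ gives $\phi=\tilde\phi$ on $[0,J\pi]$ for large $t$. Any $b\in S\cap(0,J\pi]$ then lies in $S_1$, and Lemma A3 with $j=J$ gives $(t-J)b\le\Omega$. Hence $\phi$ eventually vanishes on $[a',J\pi]$.

*Step 3: Deduce Gaussian smoothing.* The variance of $\Omega\bar U_T$ is $\Omega^2/T\to a^2r^2/\pi^2$. By Lemma A1.2,
$$\limsup|\phi(u\Omega/T)|^T\le\exp\Big(-\frac{a^2r^2u^2}{2}\big((a')^{-2}-(J\pi)^{-2}\big)\Big).$$
As $a'\downarrow a$ and $J\to\infty$, the right side tends to $e^{-r^2u^2/2}$. Apply parts 2 and 3 of Lemma A2 to $\Psi(y)=\Omega\Psi_0(y/\Omega)/(2L')$. This gives
$$\sup_y|\mathbb E\Psi_0(y-\bar U_T)|\le\frac{2L'}\Omega\,(Q(r)+o(1)).$$
Since $a\ge\pi$, (A4) follows. ∎

### A.3 Lower Bounds

One construction serves for all the lower bounds. Let $X_i$ be constant, and let $A_i$ have density $f(a)=\gamma p_B(\gamma a)$, where $\gamma=\kappa\pi^3/8$. Then $\max f=f(0)=\kappa/2$, the transform $\mathcal Ff$ vanishes outside $(-\gamma,\gamma)$, and $f'$ and $f''$ are integrable.

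Given $\Omega>0$, put $\Lambda=\Omega+\gamma$. For $\vartheta\in[0,2\pi)$, define $P_\vartheta$ by
$$Y_i(1)=-Y_i(0)=\tfrac M2\xi_i,\qquad \xi_i=\operatorname{sq}(\Lambda A_i-\vartheta).$$
Define $P_\circ$ in the same way, with $\xi_i$ an independent fair sign.

Under $P_\vartheta$ we have $g=Mf\cdot\operatorname{sq}(\Lambda\,\cdot-\vartheta)$. Expanding $\operatorname{sq}$ shows that $\mathcal Fg$ vanishes on $[-\Omega,\Omega]$ and is nonzero just beyond $\Omega$. In particular, $\mathbb EY_i(0)=0$. Two integrations by parts give, uniformly in $c$ and $\vartheta$,
$$W_\infty(c)=\frac M\Lambda f(c)\operatorname{tri}(\Lambda c-\vartheta)+O(\Lambda^{-2}).$$
Fix a centered error law with variance $\sigma^2$. If $\Lambda\to\infty$ and $\Lambda\sigma/\sqrt T\to\rho<\infty$, the central limit theorem gives, again uniformly,
$$W_T(c)=\frac M\Lambda\Big(f(c)\,\mathbb E\operatorname{tri}(\Lambda c-\vartheta+\rho N)+o(1)\Big). \tag{A5}$$

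Suppose that the pilot's laws under $P_\vartheta$ and $P_\circ$ are within $o(1)$ in total variation, uniformly in $\vartheta$. I claim that
$$\min\{\mathcal E,\mathcal R\}\ge\frac L\Lambda\big(Q(\rho)-o(1)\big). \tag{A6}$$

For $\mathcal E$, compare $\vartheta=0$ with $\vartheta=\pi$. By (A5), they give $W_T(0)=\pm(L/\Lambda)(Q(\rho)+o(1))$, and the two-point bound applies.

For $\mathcal R$, draw $\vartheta$ uniformly. The cutoff $\vartheta/\Lambda$ earns $(L/\Lambda)(Q(\rho)+o(1))$. A cutoff computed from data drawn from $P_\circ$ earns zero on average, because adding $\pi$ to $\vartheta$ reverses the sign of $W_T$. Using data from $P_\vartheta$ changes this by $o(1/\Lambda)$, since $\sup_c|W_T(c)|=O(1/\Lambda)$. This proves (A6).

**Proof of Theorem 2, sharpness in Theorem 3, and the lower bounds in Theorem 4.** Use Bohman errors with variance $\sigma^2$, and take $\Omega=\pi t/\sigma$. Then $\prod_{j\le t}\phi(s_j)\ne0$ implies $|\sum s_j|\le\Omega$. Hence
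$$\mathbb E\big[\xi_ie^{i\sum s_jV_{ij}}\big]=M^{-1}\mathcal Fg\Big(\sum_js_j\Big)\prod_j\phi(s_j)=0\quad\text{for all }s_1,\dots,s_t.$$
So $\xi_i$ is a fair sign independent of the $t$ measurements, and every $P_\vartheta$ is $t$-equivalent to $P_\circ$. The bound (A6), with $\rho=r$, completes Theorem 4.

Under $P_\circ$, every rule has zero welfare. Under $P_0$, the variable $\Lambda A_i$ is uniform modulo $2\pi$, because $\mathcal Ff$ vanishes at the nonzero multiples of $\Lambda$. The rule $\mathbf 1\{\sin(\Lambda a)\ge0\}$ therefore earns
$$\frac M2\,\mathbb E\big[\operatorname{sq}(\Lambda A_i)\operatorname{sq}(\Lambda A_i+\Lambda\bar U_T)\big]=\frac M\pi\,\mathbb E\operatorname{tri}(\Lambda\bar U_T)\to\frac M\pi Q(r).$$
This proves Theorem 2.

For Theorem 3, the processes $P_0$ and $P_\circ$ disagree at frequencies just above $\pi t/\sigma$. The values of $W_\infty(0)$ under $P_0$ and $P_\pi$ differ by $(1+o(1))M\kappa\sigma/(2t)$. For the distribution function, halve $\gamma$, take zero outcomes, and use the two densities $f\cdot(1\pm\operatorname{sq}(\Lambda\,\cdot))$. They are bounded by $\kappa/2$ and give $t$-equivalent processes. Their distribution functions differ at zero by $(1+o(1))\kappa\sigma/(4t)$. ∎

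**Proof of the lower bounds in Theorem 5.** Fix $\epsilon>0$. Use $N(0,\sigma^2)$ errors and $\Omega=\sqrt{(1+\epsilon)H}/\sigma$. The pair $(\xi_i,\hat A_i(t))$ is sufficient. Let $f_t$ and $g_t$ be the convolutions of $f$ and $g$ with $N(0,\sigma^2/t)$. For one unit, the chi-square divergence of $P_\vartheta$ from $P_\circ$ is $\int g_t^2/(M^2f_t)$.

Below, $C$ denotes constants that depend only on $M,\kappa,\sigma,\epsilon$. The formula for $p_B$ gives
$$C^{-1}\cos^2(\gamma a/2)\le(1+a^2)^2f(a)\le C.$$
Averaging over a window of radius $\sigma/\sqrt t$ gives $f_t(a)\ge(Ct)^{-1}(1+a^2)^{-2}$.

Since $|g|\le Mf$, the function $\mathcal Fg$ and its first two derivatives are bounded in $L^2$. They vanish on $(-\Omega,\Omega)$. Outside that interval, $e^{-\sigma^2\omega^2/(2t)}$ and its first two derivatives are at most $Cn^{-(1+\epsilon)/2}\log n$ in modulus. By Plancherel's theorem, the divergence is at most
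$$Ct\,\|(1+a^2)g_t\|_2^2\le Ct(\log n)^2n^{-1-\epsilon}=o(1/n).$$
The two pilot laws are therefore within $o(1)$ in total variation, uniformly in $\vartheta$. Apply (A6) with $\rho=r\sqrt{1+\epsilon}$, and let $\epsilon\to0$. ∎

### A.4 Upper Bound for Finite Pilots

**Proof of the upper bound in Theorem 5.** Rescale so that $\sigma=1$. If $r=0$, forecast with $T'=\lceil H/\epsilon^2\rceil$ in place of $T$. By (A3), this costs at most $L(\epsilon+o(1))/\sqrt H$, with $\epsilon$ arbitrary. It therefore suffices to treat $r>0$. In that case $t$, $T$ and $H$ are all $n^{o(1)}$.

Fix $\epsilon\in(0,1)$, and put $\rho=r\sqrt{1-\epsilon}$ and $\eta=n^{-1/2+\epsilon/4}$. All bounds below are uniform in $P$.

*Step 1: Estimate the error law.* On $[-1,1]$ we have $\operatorname{Re}\phi\ge1/2$. There $\ell=\log\phi$ satisfies the Kotlarski-type identity
$$\ell'(s)=\frac{\mathbb E\big[i(V_{i1}-V_{i3})\,e^{is(V_{i1}-V_{i2})}\big]}{\mathbb E\cos\big(s(V_{i1}-V_{i2})\big)}.$$
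Indeed, the numerator is $\phi'(s)\phi(-s)$ and the denominator is $|\phi(s)|^2\ge1/4$.

Define $\hat\ell'$ by using sample means and flooring the denominator at $1/4$. Set $\hat\ell(0)=0$ and $\hat\phi=e^{\hat\ell}$. Both sample means have variance at most $2/n$, so $\mathbb E\|\hat\ell'-\ell'\|_{L^2[-1,1]}^2=O(1/n)$.

Let $v$ be the VC dimension. The uniform deviation bound behind Theorem 2.1 of Kitagawa and Tetenov (2018) states that
$$\mathbb E\sup_{c\in\mathcal C}|\hat W_t(c)-W_t(c)|\le C(M/k)\sqrt{v/n}$$
for a universal $C$. So, outside an event of probability $O(n^{-\epsilon/4})$,
$$\|\hat\ell'-\ell'\|_{L^2[-1,1]}\le\eta,\qquad\sup_{[-1,1]}|\hat\ell-\ell|\le\eta,\qquad\sup_c|\hat W_t(c)-W_t(c)|\le\eta.$$
Truncate the forecast to $[-M/2,M/2]$. The exceptional event then contributes $o(H^{-1/2})$, and we work on its complement.

*Step 2: Bound the sampling error.* Let $\Omega$ be the first $\omega>0$ at which $|\hat\phi(\omega/t)|^t=n^{-(1-\epsilon)/2}$, capped at $C_\rho\sqrt H/Q(\rho)$. The cap is $o(t)$, so all arguments of $\hat\phi$ eventually lie in $[-1,1]$. If the cap does not bind, then $-2t\log\cos d(\Omega/t)=(1-\epsilon)\log n+o(1)$. Together with $d(s)\le|s|$, this gives
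$$t\,d(\Omega/t)^2=(1-\epsilon+o(1))\log n,\qquad\Omega\ge(1-o(1))\sqrt{(1-\epsilon)H}. \tag{A7}$$

Use (4) with $w=w_\rho$. Let $K$ be the same filter, with the same $\Omega$ and the true $\phi$. On $[-\Omega,\Omega]$, the ratios in both filters have modulus at most $2n^{(1-\epsilon)/2}$. Their logarithms differ by at most $2T\eta$. The derivatives of these logarithms have $L^2$ norm $n^{o(1)}$, and differ by at most $2\sqrt T\eta$ in that norm. By (A1),
$$\|\hat K\|_1\le n^{(1-\epsilon)/2+o(1)},\qquad\|\hat K-K\|_1\le\eta\,n^{(1-\epsilon)/2+o(1)}.$$
Hence, uniformly in $c$,
$$\Big|\hat W_T(c)-\int W_t(c-y)K(y)\,dy\Big|\le\eta\|\hat K\|_1+\tfrac M2\|\hat K-K\|_1\le n^{-\epsilon/4+o(1)}=o(H^{-1/2}).$$

*Step 3: Bound the bias.* The function $\Psi(y)=(\Omega/L)\,W_\infty(c+y/\Omega)$ is bounded and 1-Lipschitz. Let $\Xi=\Psi-\Psi*\nu_\rho$. Since $W_T(c)=\mathbb EW_\infty(c-\bar U_T)$, and likewise for $t$, the definition of $K$ gives
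$$W_T(c)-\int W_t(c-y)K(y)\,dy=\frac L\Omega\,\mathbb E\,\Xi(-\Omega\bar U_T).$$
Here the expectation is over fresh errors, with $\Omega$ held fixed. If the cap binds, Lemma A2.1 bounds this bias by $LQ(\rho)/\sqrt H$.

Otherwise, consider any sequence of processes and bandwidths below the cap that satisfy (A7). The variance of $\Omega\bar U_T$ is bounded. Fix $u>0$, and put $s=u\Omega/T$ and $s_0=\Omega/t$. Then $s=o(d(s_0))$, because $t/T\to0$ and $s_0=O(d(s_0))$. Lemma A1.1 gives $d(s_0)\le(s_0/s)\,d(s)+s$, so
$$T\,d(s)^2\ge(1-o(1))\,\frac{u^2t^2}{T}\,d(s_0)^2\to\rho^2u^2.$$
Thus $\limsup|\phi(s)|^T\le e^{-\rho^2u^2/2}$. By Lemma A2.2, the bias is at most $L(Q(\rho)+o(1))/\Omega$. The sequence was arbitrary, so this bound is uniform.

Combining the three steps gives
$$\limsup\sqrt H\,\mathcal E(n,t,T)\le\frac{L\,Q(r\sqrt{1-\epsilon})}{\sqrt{1-\epsilon}}.$$
Let $\epsilon\to0$ and restore $\sigma$. With the lower bounds of Section A.3 and $\mathcal R\le2\mathcal E$, this proves (3). ∎
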